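# Iteration Complexity of Thouless-Anderson-Palmer Encoding for Low-Rate Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of message passing are needed to compress an unbiased binary source with a sparse generator matrix, in the limit of low rate. In this limit, every $T$-round encoder on every matrix without short cycles loses at least a fraction $(\ln 2-o(1))/T$ of its rate against Shannon's bound. A Thouless-Anderson-Palmer iteration with one step of memory loses at most $(2\pi+o(1))/T$ on a suitable irregular ensemble. For random regular matrices with fixed row weight and large column weight, we give a variational formula for the best distortion at each $T$. For row weight two it approaches the Parisi value with deficit $(\kappa+o(1))/T$, where $\kappa=\frac12(\int_0^1\sqrt\gamma)^2$ and $\gamma$ is the Parisi order parameter. The same constant governs optimization of the Sherrington-Kirkpatrick model with $T$ matrix-vector products.

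---

Lossy compression by a sparse matrix has a very simple decoder, so its cost lies in the encoder. Murayama [1] proposed to encode by iterating Thouless-Anderson-Palmer (TAP) equations with a Markov-type memory term, and left open the trade-off between performance and computation. Later message-passing encoders come closer to Shannon's bound in experiments [2–4], and polar codes provably reach it by other means [5]. To our knowledge, the number of iterations required has not been determined. For channel decoding, Khandekar and McEliece [6] conjectured that a gap $\varepsilon$ to capacity costs of order $1/\varepsilon$ iterations, and Sason and Wiechman [7] proved such lower bounds for ensembles on the erasure channel. We prove both halves of this law for lossy compression, in the limit of low rate.

We first fix the model. The source $\boldsymbol J$ is uniform on $\{\pm1\}^M$, the codeword is $\boldsymbol\xi\in\{\pm1\}^N$, and the rate is $R=N/M$. For an $M\times N$ Boolean matrix $A$, let $\mathcal L(\mu)$ be the support of row $\mu$ and $\mathcal M(i)$ the support of column $i$. The reproduction and the expected Hamming distortion $D$ are given by
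$$
\hat J_\mu=\prod_{i\in\mathcal L(\mu)}\xi_i,\qquad 1-2D=\frac1M\sum_\mu E[J_\mu\hat J_\mu].
$$
Shannon's bound [8] is $R\ge R(D)$. Here $R(D)=0$ for $D\ge1/2$, and otherwise
$$
R(D)=1-h_2(D)=\frac{(1-2D)^2}{2\ln2}+O\big((1-2D)^4\big).\tag{1}
$$

The factor graph joins $\mu$ to each $i\in\mathcal L(\mu)$. Node $\mu$ holds $J_\mu$, and node $i$ holds an independent random seed $\omega_i$. In a *$T$-round encoder*, each $\xi_i$ is a function of the data within distance $2T$ of $i$. The function is arbitrary and may depend on $i$ and on the whole of $A$. This covers $T$ parallel iterations of any message-passing rule, including that of [1]. We call $A$ *tree-like* if its factor graph has no cycle of length at most $4T+2$. The best efficiency at low rate is
$$
\eta_T=\lim_{R_0\to0}\ \sup\frac{R(D)}{R},
$$
where the supremum is over tree-like matrices with $R\le R_0$ and over $T$-round encoders.

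**Theorem 1.** *Every $T$-round encoder on a tree-like matrix, with arbitrary row and column weights, satisfies*
$$
1-2D\le\sqrt{R\,T(1-4^{-1/T})}+7TR.\tag{2}
$$
*Moreover,*
$$
\ln2\le\liminf_{T\to\infty}T(1-\eta_T)\le\limsup_{T\to\infty}T(1-\eta_T)\le2\pi.\tag{3}
$$

Thus, at low rate, $\Theta(1/\varepsilon)$ rounds are necessary and sufficient for efficiency $1-\varepsilon$. Our construction uses neither decimation nor spatial coupling.

For the regular codes of [1] we can be exact. A *scheme* of length $T$ consists of a filtration $\mathcal H_0\subset\dots\subset\mathcal H_T$ together with the following:

- an $\mathcal H_0$-measurable weight $w>0$ with $Ew=1$;
- a martingale $m_0,\dots,m_T$ with values in $[-1,1]$;
- standard normal variables $g_1,\dots,g_T$, where $g_t$ is $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$.

Let $\Omega(q)=\sum_{k\ge1}\Omega_kq^k$ be the generating function of a distribution of row weights. Put $q_t=E[wm_t^2]$, $\Delta_1=\Omega'(q_0)$, and $\Delta_t=\Omega'(q_{t-1})-\Omega'(q_{t-2})$ for $t\ge2$. The *value* of the scheme is
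$$
V=\sum_{t=1}^T\sqrt{\Delta_t}\;E[\sqrt w\,m_tg_t].\tag{4}
$$
Let $e_{K,T}$ be the supremum of $V$ when $w=1$ and $\Omega(q)=q^K$.

**Theorem 2.** *Fix $K\ge2$ and $T\ge1$. Let $A$ be uniform among matrices with $K$ ones per row and $C$ per column, so that $R=K/C$. Let $D_T(A)$ be the infimum of the distortion over $T$-round encoders. Then*
$$
\lim_{C\to\infty}\limsup_{N\to\infty}\left|\frac{1-2E\,D_T(A)}{\sqrt R}-e_{K,T}\right|=0.
$$
*The Markov-type TAP encoders (14) below come arbitrarily close to this limit.*

The case $K=2$ is the one simulated in [1]. Let $P_*\approx0.763$ be the ground-state energy of the Sherrington-Kirkpatrick (SK) model, and let $\gamma$ be its zero-temperature Parisi order parameter, a nonnegative integrable function on $[0,1)$. The Parisi formula [9] reads
$$
P_*=\Phi(0,0)-\frac12\int_0^1s\gamma(s)\,ds,\qquad
\Phi_s+\frac12\big(\Phi_{xx}+\gamma\,\Phi_x^2\big)=0,\qquad\Phi(1,x)=|x|.\tag{5}
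$$

**Theorem 3.** *As $T\to\infty$,*
$$
\frac{e_{2,T}}{\sqrt2}=P_*-\frac\kappa T+o\Big(\frac1T\Big),\qquad
\kappa=\frac12\Big(\int_0^1\sqrt{\gamma(s)}\,ds\Big)^2\in(0,\infty).\tag{6}
$$

Hence the best $T$-round distortion for $K=2$ is $\frac12-(P_*-\kappa/T+o(1/T))/\sqrt C$, with limits taken in the order $N$, $C$, $T$. The proof uses the recent theorem that $\gamma$ is strictly increasing [10]. It also applies to the dense model.

**Corollary.** *Let $W$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. Consider algorithms that access $W$ only through $T$ adaptively chosen matrix-vector products and output $\sigma\in\{\pm1\}^N$. The best value of $E[\sigma^{\mathsf T}W\sigma]/2N$, as $N\to\infty$ and then $T\to\infty$, is $P_*-\kappa/T+o(1/T)$.*

The closest earlier work is that of Montanari [11] and of El Alaoui, Montanari and Sellke [12, 13]. They introduced martingale message passing and its duality with (5), and they reached $P_*$ as $T\to\infty$, assuming the property since proved in [10]. We use both ideas. Sparse hypergraphs were treated in [14]. For the dense model, [12] gives $O(\varepsilon^{-2})$ iterations under regularity assumptions, [15] gives a fully polynomial algorithm, and [16] records the belief that such iterations need order $\varepsilon^{-2}$ steps. Bounds and numerical values at fixed depth appear in [17, 18]. The new points here are the converse for arbitrary encoders, the ensemble that matches it in order, and the exact first correction (6).

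We begin with the converse. Fix a tree-like matrix and a $T$-round encoder. Let $\mathcal F_i^t$ be generated by the data within distance $2t$ of $i$, and $\mathcal G_\mu^t$ by the data within distance $2t-1$ of $\mu$. For $i\in\mathcal L(\mu)$ we have $\mathcal F_i^{t-1}\subset\mathcal G_\mu^t\subset\mathcal F_i^t$. Since there are no short cycles, different neighbors contribute disjoint sets of new data. So, for $1\le t\le T$:

(a) given $\mathcal F_i^{t-1}$, the fields $\mathcal G_\mu^t$ with $\mu\in\mathcal M(i)$ are independent;

(b) given $\mathcal G_\mu^t$, the fields $\mathcal F_i^t$ with $i\in\mathcal L(\mu)$ are independent.

With the convention $0/0=0$, define
$$
m_i^t=E[\xi_i|\mathcal F_i^t],\qquad
\delta_{\mu i}^t=E[\xi_i|\mathcal G_\mu^t]-m_i^{t-1},\qquad
r_\mu^t=\sum_{i\in\mathcal L(\mu)}\frac{(\delta_{\mu i}^t)^2}{1-(m_i^{t-1})^2}.
$$
By (a) and Bessel's inequality,
$$
\sum_{\mu\in\mathcal M(i)}E[(\delta_{\mu i}^t)^2|\mathcal F_i^{t-1}]\le1-(m_i^{t-1})^2,
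\qquad\text{hence}\qquad\sum_\mu Er_\mu^t\le N.\tag{7}
$$
Finally, put
$$
Y_{\mu i}^t=J_\mu\prod_{j\in\mathcal L(\mu)\setminus i}m_j^{t-1},\qquad
s_i^t=\sum_{\mu\in\mathcal M(i)}\operatorname{Var}(Y_{\mu i}^t|\mathcal F_i^{t-1}).
$$

**Lemma 1.** *One can enlarge $\mathcal F_i^t$ by independent randomness to $\mathcal H_i^t$, and find $\mathcal H_i^t$-measurable standard normal variables $g_i^t$ independent of $\mathcal H_i^{t-1}$, such that*
$$
M(1-2D)\le\sum_{i=1}^N\sum_{t=1}^TE\Big[\sqrt{s_i^t}\;\xi_ig_i^t\Big]+5TN.\tag{8}
$$

*Proof.* We have $m_i^T=\xi_i$ and $E[J_\mu\prod_im_i^0]=0$. Telescoping in $t$ and using (b) gives
$$
E[J_\mu\hat J_\mu]=\sum_{t=1}^TE\Big[J_\mu\Big(\prod_{i\in\mathcal L(\mu)}(m_i^{t-1}+\delta_{\mu i}^t)-\prod_{i\in\mathcal L(\mu)}m_i^{t-1}\Big)\Big].
$$
Drop the indices $\mu,t$ and expand the difference as $\sum_{S\ne\emptyset}\prod_{i\in S}\delta_i\prod_{i\notin S}m_i$. The weights $\prod_{i\in S}(1-m_i^2)\prod_{i\notin S}m_i^2$ sum to one over all $S$. By Cauchy-Schwarz, the terms with $|S|=1$ therefore total at most $\sqrt r$ in absolute value, and those with $|S|\ge2$ total at most $\sqrt{e^r-1-r}$.

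For $r\le1$ the latter bound is at most $r$. For $r>1$ the terms with $|S|\ge2$ total at most $2+\sqrt r\le3r$, because the whole difference is at most $2$ in absolute value. By (7), discarding these terms for all $\mu$ and $t$ costs at most $3TN$.

Since $Y_{\mu i}^t$ is $\mathcal G_\mu^t$-measurable, the terms that remain are
$$
\sum_{\mu\in\mathcal M(i)}E[\delta_{\mu i}^tY_{\mu i}^t]=E[\xi_iZ_i^t],\qquad
Z_i^t=\sum_{\mu\in\mathcal M(i)}\big(Y_{\mu i}^t-E[Y_{\mu i}^t|\mathcal F_i^{t-1}]\big).
$$
Given $\mathcal F_i^{t-1}$, the summands of $Z_i^t$ are independent, centered and bounded by $2$, with total variance $s_i^t$. A sum of independent centered variables $X_k$ with total variance $s>0$ is within Wasserstein-1 distance $\sum_kE|X_k|^3/s$ of $N(0,s)$ [19]. Here this is at most $2$. Define $g_i^t$ by the conditional quantile coupling, breaking ties with a fresh uniform variable that we add to $\mathcal H_i^t$. Then $E|Z_i^t-\sqrt{s_i^t}g_i^t|\le2$, which costs a further $2TN$. ∎

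*Proof of (2).* Let $\varrho_i^t$ be the correlation coefficient of $\xi_i$ and $g_i^t$ given $\mathcal H_i^{t-1}$. By Cauchy-Schwarz, the double sum in (8) is at most
$$
\Big(\sum_{i,t}E(\varrho_i^t)^2\Big)^{1/2}\Big(\sum_{i,t}E\big[(1-(m_i^{t-1})^2)s_i^t\big]\Big)^{1/2}.\tag{9}
$$

The first factor is limited because $\xi_i$ is a single bit. A variable that has correlation $\varrho$ with a Gaussian shares at least $-\frac12\ln(1-\varrho^2)$ nats with it. The informations $I_t=I(\xi_i;g_i^t|\mathcal H_i^{t-1})$ sum to at most $\ln2$. Two uses of Jensen's inequality give
$$
\sum_tE(\varrho_i^t)^2\le\sum_t(1-e^{-2I_t})\le T(1-4^{-1/T}).\tag{10}
$$

The second factor telescopes row by row. Fix $\mu$. For $t\ge1$ put $b_j=E[(m_j^t)^2|\mathcal G_\mu^t]$ and $c_j=(m_j^{t-1}+\delta_{\mu j}^t)^2$, so that $c_j\le b_j$. By (b),
$$
\operatorname{Var}(Y_{\mu i}^{t+1}|\mathcal F_i^t)=\prod_{j\ne i}b_j-\prod_{j\ne i}c_j.\tag{11}
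$$
Let $\Lambda(p)$ be the probability of at most one failure in independent trials with success probabilities $p_j$, $j\in\mathcal L(\mu)$. Couple the trials so that every failure under $b$ is a failure under $c$. The event of exactly one failure under $b$ and at least two under $c$ has probability
$$
\sum_i(1-b_i)\Big(\prod_{j\ne i}b_j-\prod_{j\ne i}c_j\Big)\le\Lambda(b)-\Lambda(c).
$$
Write $p^t=((m_j^t)^2)_j$. By (b) and multilinearity, $E\Lambda(b)=E\Lambda(p^t)$. So row $\mu$ contributes at most $E\Lambda(p^t)-E\Lambda(c)$ to the second sum in (9) at time $t+1$. At time $1$ it contributes $E\sum_i(1-p_i^0)\prod_{j\ne i}p_j^0\le E\Lambda(p^0)$.

It remains to replace $c$ by $p^{t-1}$. The squared Hellinger distance between trials with success probabilities $m^2$ and $(m+\delta)^2$ is
$$
\big(|m|-|m+\delta|\big)^2+\Big(\sqrt{1-m^2}-\sqrt{1-(m+\delta)^2}\Big)^2\le\frac{5\delta^2}{1-m^2}.
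$$
This distance is subadditive over products, and its square root bounds total variation. Hence $|\Lambda(c)-\Lambda(p^{t-1})|\le\sqrt{5r_\mu^t}$. Summing over $t$ and $\mu$, and using $\Lambda\le1$ and (7), we get
$$
\sum_{i,t}E\big[(1-(m_i^{t-1})^2)s_i^t\big]\le M+T\sqrt{5MN}.\tag{12}
$$
Combining (8)–(12) yields
$$
1-2D\le\sqrt{R\,T(1-4^{-1/T})}\;\big(1+T\sqrt{5R}\big)^{1/2}+5TR.\tag{13}
$$
Since $T(1-4^{-1/T})\le2\ln2$, this implies (2). ∎

By (1) and (2), $\eta_T\le T(1-4^{-1/T})/(2\ln2)=1-(\ln2)/T+O(T^{-2})$. This is the first inequality in (3).

Next we turn a scheme into an encoder. Suppose that $\Omega$ is a polynomial and that $w$ takes finitely many values. Give the columns labels $w_i$ in the proportions of the law of $w$, and let column $i$ have weight $\lceil w_iC\rceil$. Let a fraction $\Omega_k$ of the rows have weight $k$, up to rounding, and choose $A$ uniformly subject to these weights. Then $R\sim\Omega'(1)/C$ for large $C$. Starting from $h_{\mu i}(0)=0$ and $m_{\mu i}(0)=\psi_0(w_i,\omega_i)$, iterate
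$$
\begin{aligned}
\hat m_{\mu i}(t)&=J_\mu\prod_{j\in\mathcal L(\mu)\setminus i}m_{\mu j}(t-1),\\
h_{\mu i}(t)&=\sqrt{R/w_i}\sum_{\nu\in\mathcal M(i)\setminus\mu}\hat m_{\nu i}(t),\\
m_{\mu i}(t)&=\psi_t\big(w_i,\omega_i,\,m_{\mu i}(t-1),\,h_{\mu i}(t)-h_{\mu i}(t-1)\big).
\end{aligned}\tag{14}
$$
Define $m_i(t)$ in the same way, with the sum over all of $\mathcal M(i)$. Output independent signs $\xi_i$ with means $m_i(T)$. This is a $T$-round encoder with $O(T)$ updates per nonzero entry of $A$.

**Lemma 2.** *For such a scheme and any $\varepsilon>0$, there are smooth rules $\psi_t$ with values in $[-1,1]$ for which*
$$
\lim_{C\to\infty}\lim_{N\to\infty}\frac{1-2ED}{\sqrt R}\ge V-\varepsilon.
$$
*This remains true if the rows on cycles of length at most $4T+2$ are deleted.*

*Proof.* First take any smooth rules with bounded derivatives. Composing them gives $m_{\mu i}(t)=f_t(w_i,\omega_i,h_{\mu i}(1),\dots,h_{\mu i}(t))$.

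As $N\to\infty$, the factor graph converges locally to a tree. There the vector $(h_{\mu i}(t))_t$ is a normalized sum of independent, identically distributed, centered and bounded vectors. An edge leads to a row of weight $k$ with probability $k\Omega_k/\Omega'(1)$. It leads to a column whose label, as $C\to\infty$, has the law of $w$ biased by $w$. By induction and the central limit theorem, the fields converge to a centered Gaussian vector $h$, independent of $(w,\omega)$, with
$$
E[h(s)h(t)]=\Omega'\big(E[wf_{s-1}f_{t-1}]\big),\qquad1\le s,t\le T+1.\tag{15}
$$

Fix a row $\mu$ of weight $k$. Its $k$ incoming sequences of messages are independent of one another and of $J_\mu$. The full field at $i$ is $h_{\mu i}+\sqrt{R/w_i}\,\hat m_{\mu i}$. Expand $J_\mu\prod_im_i(T)$ to first order in these corrections. The term of order zero has mean zero and the remainder is $O(R)$, so
$$
\frac{E[J_\mu\hat J_\mu]}{\sqrt R}\longrightarrow k\sum_{t=1}^TE\Big[\sqrt w\,\frac{\partial f_T}{\partial h(t)}\Big]\big(E[wf_{t-1}f_T]\big)^{k-1}.
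$$
Average over $k$. By (15) and Gaussian integration by parts, the limit becomes
$$
E[\sqrt w\,f_T\,h(T+1)].\tag{16}
$$

Now choose the rules. Let $\psi_0$ sample $m_0$ from its conditional law given $w$. If $\Delta_t>0$, let $\psi_t$ sample $m_t$ from its conditional law given $(w,m_{t-1},g_t)$, with $g_t=(h(t)-h(t-1))/\sqrt{\Delta_t}$. If $\Delta_t=0$, condition only on $(w,m_{t-1})$. Each step uses a fresh part of the seed.

For these measurable rules, induction in (15) shows that $h$ has independent increments of variances $\Delta_t$. It also shows that $f_t$ is a martingale with the same one-step laws as the scheme. Thus (16) equals $V$.

Finally, approximate $\psi_T$ in $L^2$ by a smooth function of the same arguments, then approximate $\psi_{T-1}$ much more accurately, and so on. The compositions $f_t$ converge in $L^2$. By induction on $t$, the covariances (15) converge as well. Indeed, the increments that the rules use have a nondegenerate Gaussian limit, so their laws converge in total variation. Hence (16) converges to $V$.

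The expected number of short cycles is bounded in $N$, so deleting their rows changes nothing in the limit. ∎

*Proof of Theorem 2.* Lemma 2 gives achievability. For the converse we need a mixing property. Write $\bar y=N^{-1}\sum_iy_i$. With probability tending to one, all $y\in[0,1]^N$ satisfy
$$
\frac1N\sum_i\Big|\frac1C\sum_{\mu\in\mathcal M(i)}\prod_{j\in\mathcal L(\mu)\setminus i}y_j-\bar y^{K-1}\Big|=O_K(C^{-1/2}).\tag{17}
$$

To see this, use the configuration model, in which row $\mu$ has ordered entries $i_1(\mu),\dots,i_K(\mu)$. For fixed $u^1,\dots,u^K\in\{\pm1\}^N$, the average $M^{-1}\sum_\mu\prod_lu^l_{i_l(\mu)}$ has mean $\prod_l\bar u^l+o(1)$. Switching two edges changes it by at most $4/M$. By Azuma's inequality, it deviates from its mean by $\varepsilon$ with probability at most $2e^{-c_K\varepsilon^2M}$, where $c_K>0$.

A union bound over the $2^{KN}$ choices allows $\varepsilon=O_K(C^{-1/2})$, and multilinearity extends the estimate to all $u^l\in[-1,1]^N$. Take one vector to be the signs of the deviations in (17) and the others to be $y$, and average over the $K$ positions. This gives (17). The event that no edge is repeated has probability bounded below in $N$, so we may condition on it.

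Delete the rows on short cycles, and set $\xi_i=1$ within distance $2T$ of them. This gives a $T$-round encoder on a tree-like matrix. With probability tending to one, it changes $D$ and (17) by $o(1)$.

For a uniformly random index $i$, included in $\mathcal H_0$, the variables $(m_i^t,g_i^t)$ of Lemma 1 form a scheme with $w=1$. By locality, $N^{-1}\sum_i(m_i^t)^2$ has variance $O(1/N)$ about its mean $q_t$. By (11) and (b),
$$
s_i^{t+1}=E\Big[\sum_{\mu\in\mathcal M(i)}\prod_{j\ne i}(m_j^t)^2\,\Big|\,\mathcal F_i^t\Big]-\sum_{\mu\in\mathcal M(i)}\prod_{j\ne i}(m_j^{t-1}+\delta_{\mu j}^t)^2,
$$
where the second sum is absent for $t=0$. By (7), the average of $E|\delta_{\mu j}^t|$ over edges is at most $C^{-1/2}+o(1)$. Applying (17) to both sums gives
$$
\frac1N\sum_iE|Rs_i^t-\Delta_t|\le O_K(C^{-1/2})+o(1).
$$
Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, inequality (8) becomes $(1-2D)/\sqrt R\le V+O_{K,T}(C^{-1/4})+o(1)$. The errors are uniform over encoders, and $V\le e_{K,T}$. ∎

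Good schemes come from sampling a process in continuous time. The next lemma says how to place the $T$ rounds.

**Lemma 3.** *Let $B$ be a Brownian motion and $\alpha$ a $[-1,1]$-valued martingale on $[0,\infty)$, for a filtration in which the weight $w$ is known at time zero. Let $a\ge0$ be bounded, nonincreasing, and absolutely continuous apart from at most one jump in $(0,\infty)$, with $\int_0^\infty xa(x)\,dx<\infty$. Suppose that $\Omega'(E[w\alpha_x^2])$ is finite for all $x$ and that, for some $c>0$,*
$$
E[\sqrt w\,\alpha_xB_x]=\int_0^xa,\qquad\Omega'(E[w\alpha_x^2])=cx\ \text{ whenever }a(x)>0.\tag{18}
$$
*Then there are schemes of length $T$ with*
$$
V\ge\sqrt c\,\Big[\int_0^\infty a-\frac1{2T}\Big(\int_0^\infty\sqrt{-a'}\Big)^2\Big]-o\Big(\frac1T\Big).\tag{19}
$$

*Proof.* Take $0=x_{-1}<x_0<\dots<x_T$ and put $d_t=x_t-x_{t-1}$. The choices $m_t=\alpha_{x_t}$ and $g_t=(B_{x_t}-B_{x_{t-1}})/\sqrt{d_t}$ give
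$$
V=\sqrt c\,\sum_{t=1}^T\sqrt{d_{t-1}/d_t}\int_{x_{t-1}}^{x_t}a.
$$
Let $\ell$ be smooth and positive on $[0,\infty)$, with $\ell(x)=x^2$ for large $x$. Put $\theta=(T+2)^{-1}\int_0^\infty dx/\ell$, and define $x_t$ by $\int_0^{x_t}dx/\ell=(t+1)\theta$.

For $x\in[x_{t-1},x_t]$, the quotient $(1-\sqrt{d_{t-1}/d_t})/\theta$ tends to $\ell'(x)/2$, uniformly on bounded sets. Where $\ell=x^2$, we have $x_t=1/(n\theta)$ with $n=T+1-t$. There $d_{t-1}/d_t=n/(n+2)$, so the quotient lies in $[0,2x]$. The omitted ranges contribute $\int_0^{x_0}a=\theta\ell(0)a(0)+o(\theta)$ and $\int_{1/\theta}^\infty a=o(\theta)$. Dominated convergence and integration by parts now give
$$
T\Big(\int_0^\infty a-\frac V{\sqrt c}\Big)\longrightarrow\frac12\int_0^\infty\frac{dx}\ell\int\ell\,d\nu,\qquad\nu=a(0)\delta_0-da.
$$

To choose $\ell$, take $(-a')^{-1/2}$ on $[0,X]$, truncated to $[\varepsilon,1/\varepsilon]$, and take $x^2$ beyond $X$. Smooth it, and lower it to $\varepsilon$ on very short intervals around the atoms of $\nu$, of which there are at most two. Let $\varepsilon\to0$ and then $X\to\infty$. Since $\int x^2d\nu<\infty$, both integrals tend to $\int_0^\infty\sqrt{-a'}$. ∎

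To reach Shannon's bound we apply Lemma 3 to the process
$$
dY_x=w\tanh Y_x\,dx+\sqrt w\,dB_x,\qquad Y_0=0,\qquad\alpha_x=\tanh Y_x.\tag{20}
$$
This is the classical filter for one bit in Gaussian noise, also known as stochastic localization [20]. Its drift reinforces the current magnetization, as the memory term of [1] does. Given $w$, the variable $Y_x$ has density $e^{-s/2}\cosh y$ with respect to $N(0,s)$, where $s=wx$. Therefore $E[1-\alpha_x^2|w]=\operatorname{mmse}(wx)$, where, for a standard normal $g$,
$$
\operatorname{mmse}(s)=e^{-s/2}E\operatorname{sech}(\sqrt s\,g),\qquad\int_0^\infty\operatorname{mmse}(s)\,ds=2\ln2.
$$
The integral follows from the I-MMSE relation [21].

Condition (18) now asks that the row weights match this curve exactly, in the spirit of the matching condition for erasure codes [22]. The difficulty is to keep every $\Omega_k$ nonnegative. We achieve this by choosing the column weights.

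**Lemma 4.** *There is a random variable $w>0$ with $Ew=1$ such that, for all $x\ge0$,*
$$
E[w\operatorname{mmse}(wx)]=\exp\big(-\sqrt{x/\ln2}\,\big).\tag{21}
$$

*Proof.* Let $k$ have density $\frac12\operatorname{sech}(\pi k/2)$, whose characteristic function is $\operatorname{sech}$. Then $\operatorname{mmse}(s)=E\exp(-se^S/2)$ with $S=\ln(1+k^2)$. The density $p$ of $S$ satisfies
$$
e^{v/2}p(v)=\frac{(1+k^2)^{3/2}}{2k}\operatorname{sech}\frac{\pi k}2,\qquad k=\sqrt{e^v-1}.
$$
The logarithmic derivative of the right side in $k$ is
$$
\frac{2k^2-1}{k(1+k^2)}-\frac\pi2\tanh\frac{\pi k}2.
$$
For $k^2\le1/2$ this is plainly negative. For $k^2>1/2$ the fraction is below $1$, while the subtracted term exceeds $\frac\pi2\tanh1>1$.

Thus $e^{v/2}p(v)$ is decreasing and integrable. It is therefore the tail of the Lévy measure of a subordinator without drift. The potential measure $U$ of this subordinator satisfies [23]
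$$
\int e^{-\lambda v}U(dv)=\Big(\lambda\int_0^\infty e^{-\lambda v}e^{v/2}p(v)\,dv\Big)^{-1},\qquad\lambda>0.
$$
At $\lambda=1/2$, this shows that $\frac12e^{-v/2}U(dv)$ is a probability measure. Let $S'$ have this law, independently of $S$. At $\lambda=z+1/2$ it gives $Ee^{-z(S+S')}=1/(1+2z)$, so $e^{-S-S'}$ has the law $\mathrm{Beta}(1/2,1)$.

Let $\Gamma$ be an independent $\mathrm{Gamma}(3/2)$ variable. Then $G=\Gamma e^{-S-S'}$ is $\mathrm{Gamma}(1/2)$, and so $Ee^{-y/(4G)}=e^{-\sqrt y}$. For $d=e^{S'}/(2\Gamma\ln2)$ we obtain
$$
E\operatorname{mmse}(xd)=E\exp\Big(-\frac x{4G\ln2}\Big)=\exp\big(-\sqrt{x/\ln2}\,\big).
$$
Integration over $x$ gives $E[1/d]=1$. Let $w$ have the law of $d$ reweighted by $1/d$. ∎

*End of the proof of Theorem 1.* Let $a(x)$ denote the function in (21). Itô's formula gives $d\alpha=\sqrt w\,(1-\alpha^2)\,dB$. Hence $E[\sqrt w\,\alpha_xB_x]=\int_0^xa$, and also $E[w\alpha_x^2]=1-a(x)$. Choose
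$$
\Omega'(q)=\frac12\ln^2(1-q),\qquad\text{that is,}\qquad
\Omega_k=\frac1{k(k-1)}\sum_{j=1}^{k-2}\frac1j\quad(k\ge3).\tag{22}
$$
These coefficients are nonnegative and sum to one. Condition (18) holds with $c=1/(2\ln2)$. Direct integration gives $\int_0^\infty a=2\ln2$ and $(\int_0^\infty\sqrt{-a'})^2=4\pi\ln2$. By Lemma 3,
$$
V\ge\sqrt{2\ln2}\,\Big(1-\frac\pi T\Big)-o\Big(\frac1T\Big).
$$

Fix $T$. Condition the row weights to be bounded, and approximate $w$ in $L^1$ by positive, finite-valued functions of $w$ with mean one. Since every $q_t<1$, the value (4) changes arbitrarily little. Lemma 2 and (1) give $\eta_T\ge V^2/(2\ln2)\ge1-2\pi/T-o(1/T)$. ∎

We now turn to $K=2$. We use the following facts from [10] (Theorem 1.3, Lemmas 3.1 and 3.3, and Proposition 3.2):

- The function $\gamma$ is continuous and strictly increasing on $[0,1)$.
- The function $\Phi$ is convex and 1-Lipschitz in $x$. Its $x$-derivatives are continuous and bounded on $[0,b]\times\mathbb R$ for each $b<1$.
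- If $dX^*=\gamma\,\Phi_x(s,X^*)\,ds+dB$ and $X^*_0=0$, then $\alpha_s^*=\Phi_x(s,X_s^*)$ satisfies $E(\alpha_s^*)^2=s$ for all $s<1$.

We also use the control identity behind (5) [9, 12]. Let $\alpha$ be any $[-1,1]$-valued martingale on $[0,1]$, in a filtration for which $B$ is a Brownian motion. Put
$$
X_s=B_s+\int_0^s\gamma\alpha,\qquad Q(s)=E\alpha_s^2,\qquad
\mathcal E=\int_0^1\gamma\,E\big(\alpha_s-\Phi_x(s,X_s)\big)^2ds.
$$
Itô's formula on $[0,b]$, with $b\to1$, gives $E|X_1|=\Phi(0,0)+\frac12\int\gamma Q-\frac12\mathcal E$. Also $E[\alpha_1X_1]=E[\alpha_1B_1]+\int\gamma Q$. Hence
$$
P_*-E[\alpha_1B_1]=\frac12\int_0^1\gamma(s)\big(Q(s)-s\big)ds+\frac12\mathcal E+E\big[|X_1|-\alpha_1X_1\big].\tag{23}
$$
In a scheme, the magnetization runs one step ahead of the field that it generates. The first term of (23) charges for this lead.

**Lemma 5.** *Uniformly over schemes of length $T$ with $w=1$, and over numbers $0=\tau_0\le\tau_1\le\dots\le\tau_T$ with $\tau_t\le Em_{t-1}^2$ for $t\ge1$,*
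$$
\sum_{t=1}^T\sqrt{\tau_t-\tau_{t-1}}\;E[m_tg_t]\le P_*-\frac\kappa T+o\Big(\frac1T\Big).\tag{24}
$$

*Proof.* Replace $m_T$ by a random sign with mean $m_T$, which leaves the sum unchanged. Put $\tau_{T+1}=1$ and $I_t=[\tau_t,\tau_{t+1})$ for $0\le t\le T$.

Build $B$ with increments $\sqrt{\tau_t-\tau_{t-1}}\,g_t$ over $[\tau_{t-1},\tau_t]$. Fill these intervals with independent Brownian bridges, and continue independently after $\tau_T$. At time $s\in I_t$, reveal $\mathcal H_t$ and the path of $B$ up to $s$. At time $1$, reveal everything. Then $B$ is a Brownian motion for this filtration.

Let $\alpha_s$ be the conditional mean of $m_T$. The left side of (24) equals $E[\alpha_1B_1]$. For $s\in I_t$ we have $\alpha_{\tau_t}=m_t$, and therefore
$$
Q(s)-s\ge\tau_{t+1}-s+E(\alpha_s-\alpha_{\tau_t})^2\ge0.\tag{25}
$$
So all three terms on the right of (23) are nonnegative. It suffices to consider sequences of schemes, with $T\to\infty$, along which (23) tends to zero. Since $\gamma>0$ on $(0,1)$, inequality (25) then forces the mesh $\lambda=\max_t|I_t|$ to tend to zero.

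Fix $0<b<b'<1$, and drive $X^*$ by the same $B$. On $[0,b']$ the function $\Phi_x$ is Lipschitz in $x$. Gronwall's inequality gives $E(X_s-X_s^*)^2=O(\mathcal E)$ there, and hence $\int_0^{b'}\gamma\,E(\alpha-\alpha^*)^2=O(\mathcal E)$. The implied constants depend only on $b$ and $b'$.

The difference $\alpha-\alpha^*$ is a martingale, so its second moment is nondecreasing. It follows that $E(\alpha_b-\alpha_b^*)^2=O(\mathcal E)$. Let $\zeta_t$ be the second moment of its increment from $\tau_t$ to $\tau_{t+1}$. Writing $\sum'$ for the sum over $t$ with $\tau_{t+1}\le b$, we have $\sum'\zeta_t=O(\mathcal E)$.

Fix $\varepsilon\in(0,1)$. Use $(u+v)^2\ge(1-\varepsilon)u^2-v^2/\varepsilon$ and $E(\alpha_s^*-\alpha_{\tau_t}^*)^2=s-\tau_t$ in (25). On the intervals counted by $\sum'$ this gives
$$
Q(s)-s\ge(1-\varepsilon)|I_t|-\zeta_t/\varepsilon.
$$
Consequently
$$
\int_0^1\gamma\,(Q-s)\,ds\ge(1-\varepsilon){\sum}'|I_t|\int_{I_t}\gamma\;-\;O(\lambda\mathcal E/\varepsilon).
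$$
For large $T$ the last term is at most $\mathcal E$, so it is absorbed by the second term of (23). Two uses of Cauchy-Schwarz give
$$
{\sum}'|I_t|\int_{I_t}\gamma\ge{\sum}'\Big(\int_{I_t}\sqrt\gamma\Big)^2\ge\frac1{T+1}\Big(\int_0^{b-\lambda}\sqrt\gamma\Big)^2.
$$
Let $T\to\infty$, then $\varepsilon\to0$ and $b\to1$. ∎

*Proof of Theorem 3.* The constant $\kappa$ is positive and finite because $\gamma$ is positive on $(0,1)$ and integrable. For $\Omega=q^2$, Lemma 5 with $\tau_t=q_{t-1}$ gives the upper bound in (6).

For the lower bound, extend $\alpha^*$ by its limit at time $1$ and keep it constant afterwards. Differentiating (5) and using Itô's formula along $X^*$ gives
$$
d\alpha^*=\Phi_{xx}\,dB,\qquad d\Phi_{xx}=-\gamma\,\Phi_{xx}^2\,ds+\Phi_{xxx}\,dB.
$$
Since $E(\alpha_s^*)^2=s$, we have $E\Phi_{xx}^2=1$. Hence $a(s)=E\Phi_{xx}(s,X_s^*)\ge0$ satisfies $a'=-\gamma$ on $[0,1)$. Put $a=0$ on $[1,\infty)$. Then (18) holds with $w=1$ and $c=2$.

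Convexity of $\Phi$ gives $\alpha_1^*X_1^*=|X_1^*|$. So the right side of (23) vanishes for $\alpha^*$, and $\int_0^1a=P_*$. Lemma 3 now gives the lower bound in (6). ∎

*Proof of the Corollary.* Write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$. For achievability, take the functions $f_t$ of Lemma 2 for $\Omega=q^2$, with $h=\sqrt2z$ and with the seed encoded in one real number before smoothing. Run
$$
z^{t+1}=Wf_t-\sum_{s=1}^tE\Big[\frac{\partial f_t}{\partial z^s}\Big]f_{s-1}.
$$
Computing $f_T$ takes $T$ products. State evolution ([12], Proposition 3.1) says that the empirical law of the coordinates converges, together with second moments, to the Gaussian law with $E[z^sz^t]=E[f_{s-1}f_{t-1}]$. By Gaussian integration by parts, $\frac12\langle f_T,Wf_T\rangle\to E[f_Tz^{T+1}]$, which is (16) divided by $\sqrt2$. Independent rounding to signs preserves this limit, and Theorem 3 applies.

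For the converse, we may assume that the queries $v_1,\dots,v_T$ are orthonormal for $\langle\cdot,\cdot\rangle$. Let $\Pi_t$ be the projection orthogonal to $v_1,\dots,v_t$. By Gaussian conditioning [24], $\Pi_tWv_t=\Pi_tg_t$ for a standard normal vector $g_t$ independent of the past. Moreover, $\Pi_TW\Pi_T$ has mean zero given all the answers. Expanding $\sigma$ along the queries gives
$$
\frac12E\langle\sigma,W\sigma\rangle=E\sum_{t=1}^T\langle\sigma,v_t\rangle\langle\sigma,g_t\rangle+o(1).
$$

Pass to a subsequential limit of the random empirical law of the coordinates of $(\sigma,v,g)$. The displayed inner products converge, because $\sigma$ is bounded and the other vectors have bounded second moments. Almost surely the limit law has two properties. Each $g_t$ is standard normal and independent of $v_1,\dots,v_t,g_1,\dots,g_{t-1}$. The Gram matrix of the $v_t$ is at most the identity.

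Let $\mathcal H_{t-1}$ be generated by the variables just listed, let $\mathcal H_T$ contain everything, and put $m_t=E[\sigma|\mathcal H_t]$. Bessel's inequality gives $\tau_t:=\sum_{s\le t}(E[\sigma v_s])^2\le Em_{t-1}^2$. After changing the signs of the $g_t$ if necessary, Lemma 5 applies. ∎

In practical terms, one step of memory suffices for optimality on regular codes of large column weight. For $K=2$ the optimal constant is approached by spacing the rounds along the overlap $q$ with density proportional to $\sqrt{\gamma(q)}$. To approach Shannon's bound at low rate, one uses truncations of the column weights (21) and the row weights (22).

Several questions remain open. Inequality (2) holds at every rate, but it improves on Shannon's bound only when $R$ is of order $T^{-4}$ or smaller. We have not proved the $1/\varepsilon$ law at a fixed positive rate. We also do not know the exact constant in (3), or the rate of convergence of $e_{K,T}$ for $K\ge3$.
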